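# ClockMuon: An Optimal Decentralized Muon over Every Time-Varying Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal convergence rate of decentralized matrix optimization in the spectral-norm geometry of *Muon* on every finite sequence of directed communication graphs. No connectivity, mixing or periodicity is assumed. Draw nodes independently and uniformly, and let $\Lambda$ be the expected number of them that a message can visit, in the order drawn, before time runs out. For $L$-smooth local objectives with initial gap $\Delta$, and for sufficiently tall matrices with at least as many columns as there are nodes, the minimax nuclear norm of the gradient is $\Theta(\sqrt{\Delta L/\Lambda})$, with absolute constants. The rate is attained by *ClockMuon*, a method that needs no knowledge of the graphs. The lower bound covers randomized methods that know all graphs in advance and send messages of any size. For narrower matrices, including Euclidean vectors, the same rate is optimal up to logarithmic factors in the number of nodes. On fixed graphs we also obtain the optimal stochastic complexity.

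## 1 Introduction

*Muon* (Jordan et al., 2024) trains a weight matrix by steps of fixed spectral norm. Given an estimate $M^{(t)}$ of the gradient of $f$, it sets

$$X^{(t+1)}=X^{(t)}-\eta\,\mathrm{msgn}(M^{(t)}),$$

where $\mathrm{msgn}$ replaces every nonzero singular value by one. Suppose that $\nabla f$ is $L$-Lipschitz from the spectral norm to the nuclear norm and that the initial gap is $\Delta$. Then $K$ steps with exact gradients produce a gradient of nuclear norm $\mathcal O(\sqrt{\Delta L/K})$, whatever the size of the matrix.

He et al. (2025) brought this update to networks. In their setting $N$ nodes solve

$$\min_{X\in\mathbb R^{m\times n}}\ f(X):=\frac1N\sum_{i=1}^N f_i(X),\tag{1}$$

and only node $i$ has access to $f_i$. Their method, *DeMuon*, has a dimension-free guarantee on a fixed graph with a doubly stochastic mixing matrix. This raises a basic question: *how many steps of centralized Muon is a given network worth?*

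We answer it for every network, including networks whose directed links change arbitrarily from round to round. Draw nodes $w_1,w_2,\ldots$ independently and uniformly. A message starts at $w_1$, travels to $w_2$, then to $w_3$, and so on. The *tour number* $\Lambda$ is the expected number of these nodes that it can visit within the available rounds. For $n\ge N$ and large $m$, we prove that

$$\frac1C\sqrt{\frac{\Delta L}{\Lambda}}\ \le\ \inf_{\text{methods}}\ \sup_{f_1,\ldots,f_N}\ \mathbb E\|\nabla f(\widehat X)\|_*\ \le\ \sqrt{\frac{20\,\Delta L}{\Lambda}},\tag{2}$$

where gradients are exact, $\widehat X$ is the output, and $C$ is an absolute constant. The network is therefore worth $\Theta(\Lambda)$ centralized steps.

We make three contributions.

- We propose *ClockMuon*. Each node keeps a scalar clock and scales its orthogonalized step by the advance of that clock. The average clock equals $\Lambda$ exactly, and the method attains (2) without knowing the graphs.
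- We prove the lower bound in (2) separately for each sequence of graphs. For every $n\ge1$, and hence for Euclidean problems, it holds up to a factor $\log^{3/2}(2N)$.
- We derive consequences for specific networks. On a fixed directed graph with mean distance $\bar d$ and noise level $\sigma$, the optimal number of rounds is $\Theta\big((\bar d+\sigma^2/(N\epsilon^2))\Delta L/\epsilon^2\big)$, up to an additive multiple of the diameter. Every bounded-degree network, however it varies, loses a factor of order $\log N$.

We now discuss the closest earlier work; Appendix A covers the rest. The guarantee proved for *DeMuon* requires at least order $N^2\sigma^2\Delta L/((1-\lambda)^3\epsilon^4)$ rounds, where $\lambda$ is the mixing rate. Zhang et al. (2026) moved the dependence on the graph into lower-order terms. Neither work gives a minimax rate.

Euclidean lower bounds usually fix a spectral gap and construct a bad graph with that gap (Lu & De Sa, 2021; Yuan et al., 2022), or a bad sequence of graphs (Huang & Yuan, 2022). They do not determine what is possible on a given network. Tyurin & Richtárik (2024) treat every fixed network. They assume only that the average $f$ is smooth, and their answer for heterogeneous objectives is governed by the diameter. When each $f_i$ is smooth, as assumed for *DeMuon*, the diameter can overestimate the cost by a factor polynomial in $N$.

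Section 2 fixes the model. Section 3 presents *ClockMuon*, Section 4 the lower bounds, and Section 5 the consequences. Appendices B–E contain the proofs.

## 2 Notation and assumptions

The spectral, nuclear and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. With $\mathrm{msgn}(0)=0$, we have $\|\mathrm{msgn}(U)\|\le1$ and $\langle U,\mathrm{msgn}(U)\rangle=\|U\|_*$. A bar denotes an average over nodes. The letter $C$ denotes a positive absolute constant whose value may change between occurrences.

**Assumption 1.**

(a) The common starting point satisfies $f(X^{(0)})-\inf f\le\Delta$.

(b) For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|$.

(c) Each oracle call uses a fresh sample $\xi$ and returns $G_i(X;\xi)$. For a fixed matrix $V$, the error $A=G_i(X;\xi)-\nabla f_i(X)$ satisfies $\mathbb E[A]=0$ and $\mathbb E[A^TA]\preceq V^TV$. We write $\sigma=\|V\|_*$.

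A *schedule* is a sequence $\mathcal G_1,\ldots,\mathcal G_K$ of directed graphs on $[N]$, each containing all self-loops. In round $t$, every node queries its oracle and then sends messages along the edges of $\mathcal G_t$. There is also a start-up round $0$, whose graph $\mathcal G_0$ is complete.

An *event* is a pair $(i,t)$ of a node and a round. We write $(i,s)\prec(j,t)$ if $s<t$ and there are nodes $i=v_s,v_{s+1},\ldots,v_t=j$ such that each $(v_\tau,v_{\tau+1})$ is an edge of $\mathcal G_\tau$. For events, $\preceq$ means "$\prec$ or equal". In particular, $(i,s)\preceq(j,t)$ is false when $s>t$. For $t\ge1$, let

$$s_{ij}(t):=\max\{s:(i,s)\prec(j,t)\}.$$

**Definition 1 (methods).** A *$q$-query method* makes at most $q$ queries at each event. These queries are measurable functions of a shared random seed and of the answers at the events that precede it under $\prec$. The output $\widehat X$ is a measurable function of the seed and all answers.

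**Definition 2 (tour number).** A word $(v_1,\ldots,v_l)\in[N]^l$ is *feasible* if there are rounds $1\le t_1<\cdots<t_l\le K$ with $(v_1,t_1)\prec\cdots\prec(v_l,t_l)$. The *tour number* $\Lambda\in[1,K]$ is the expected length of the longest feasible prefix of an infinite word with independent uniform letters.

**Remark 1.** (i) Assumption 1 consists of the conditions that He et al. (2025) place on the objectives and the noise. We drop their condition on the network. Part (b) gives

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2.\tag{3}$$

(ii) Schedules can describe local steps, link failures, partial participation and nodes that leave for good.

(iii) We include the start-up round because Assumption 1 does not bound the individual gradients $\nabla f_i(X^{(0)})$. On a fixed strongly connected graph, both the start-up and the collection of the output take $\mathcal O(\mathrm{diam})$ ordinary rounds.

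## 3 ClockMuon: A decentralized Muon with averaged clocks

In this section we describe *ClockMuon* and bound its consensus and stationarity errors.

In round $t$, node $j$ publishes a *record* $(c_j^{(t)},Y_j^{(t)},M_j^{(t)})$. It consists of a clock, a matrix that accumulates the node's own steps, and a local gradient estimate. Nodes forward the newest record that they hold from each node. Thus in round $t$, node $j$ holds the record that $i$ published in round $s_{ij}(t)$.

> **Algorithm 1 (ClockMuon).**
>
> **Input:** $X^{(0)}$, step length $\eta>0$, batch size $B\ge1$.
>
> **Initialize:** $c_j^{(0)}=0$ and $X_j^{(0)}=Y_j^{(0)}=X^{(0)}$. Let $M_j^{(0)}$ be the mean of $B$ stochastic gradients of $f_j$ at $X^{(0)}$.
>
> **For** $t=1,\ldots,K$, each node $j$ does the following.
>
> 1. Average the newest records:
> $$c_j^{(t)}=1+\frac1N\sum_i c_i^{(s_{ij}(t))},\qquad X_j^{(t)}=\frac1N\sum_iY_i^{(s_{ij}(t))},\qquad U_j^{(t)}=\frac1N\sum_iM_i^{(s_{ij}(t))}.\tag{4}$$
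> 2. Step in proportion to the advance of the clock:
> $$\delta_j^{(t)}=c_j^{(t)}-c_j^{(t-1)},\qquad Y_j^{(t)}=Y_j^{(t-1)}-\eta\,\delta_j^{(t)}\,\mathrm{msgn}(U_j^{(t)}).\tag{5}$$
> 3. Let $M_j^{(t)}$ be the mean of $B$ stochastic gradients of $f_j$ at $X_j^{(t)}$.
>
> **Output:** $\widehat X=X_j^{(t)}$, where $(j,t)$ is drawn with probability proportional to $\delta_j^{(t)}$.

The clocks depend only on the schedule. Lemma 1 shows that they are nondecreasing and that $\bar c^{(K)}=\Lambda$. In particular, (4) computes the tour number in polynomial time.

Our first theorem bounds the disagreement between nodes. It is proved in Appendix C.1.

**Theorem 1 (consensus error).** *For every schedule and every $1\le t\le K$, the iterates of Algorithm 1 satisfy*

$$\frac1N\sum_{j=1}^N\|X_j^{(t)}-\bar X^{(t)}\|\le2\eta.$$

**Remark 2.** No network quantity appears in this bound. When communication deteriorates, the clocks slow down and the steps shrink with them.

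The next theorem, proved in Appendix C.2, bounds the gradient at the output.

**Theorem 2 (stationarity error).** *Under Assumption 1, for every schedule, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\widehat X)\|_*\le\frac{\Delta}{\eta\Lambda}+5L\eta+\frac{2\sigma}{\sqrt{NB}}.\tag{6}$$

Choosing the parameters gives the following guarantee; see Appendix C.3.

**Theorem 3 (convergence).** *Suppose that Assumption 1 holds.*

*(i) Let $\epsilon>0$, $\eta=\epsilon/(15L)$ and $B\ge36\sigma^2/(N\epsilon^2)$. Then $\mathbb E\|\nabla f(\widehat X)\|_*\le\epsilon$ on every schedule with $\Lambda\ge45\Delta L/\epsilon^2$.*

*(ii) If $\sigma=0$, $B=1$ and $\eta=\sqrt{\Delta/(5L\Lambda)}$, then $\mathbb E\|\nabla f(\widehat X)\|_*\le\sqrt{20\Delta L/\Lambda}$.*

**Remark 3.** (i) The parameters in part (i) do not depend on the schedule or on $K$.

(ii) In general a message may contain $N$ records. However, (4) uses only their sum. On a fixed undirected tree, the relay scheme of Vogels et al. (2021) delivers this sum with one record per edge and round. Each node sends to each neighbor its own record plus the latest messages from its other neighbors. Every connected undirected graph has a spanning tree whose mean distance is at most twice its own, namely a shortest-path tree from a node of least total distance. On such graphs, messages of two matrices and one scalar therefore suffice for the rates of Section 5.

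## 4 Matching lower bounds

In this section we show that Theorem 3 cannot be improved on any schedule. The oracle is exact and returns both $f_i(X)$ and $\nabla f_i(X)$. The method may depend on the whole schedule.

The following theorem, proved in Appendix D.3, completes (2).

**Theorem 4 (lower bound).** *Let $n\ge N$. For all $K$ and $q$ there is $m_0=m_0(N,K,n,q)$ with the following property. For every schedule, every $m\ge m_0$, all $\Delta,L>0$ and every $q$-query method, there are $f_1,\ldots,f_N$ satisfying Assumption 1 with $\sigma=0$ such that*

$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac1C\sqrt{\frac{\Delta L}{\Lambda}}.$$

**Remark 4.** Theorems 3 and 4 give a threshold. *ClockMuon* reaches accuracy $\epsilon$ once the tour number is $45\Delta L/\epsilon^2$. No method can guarantee that accuracy while the tour number is below a fixed multiple of $\Delta L/\epsilon^2$. Knowing the future graphs or making many parallel queries changes only the constant.

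The condition $n\ge N$ lets the hard instance give each node its own column. Without it we lose logarithmic factors, as shown in Appendix D.4.

**Theorem 5 (lower bound for every width).** *For every $n\ge1$, the statement of Theorem 4 holds with the bound*

$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac1C\sqrt{\frac{\Delta L}{\Lambda\log^3(2N)}}.$$

**Remark 5.** (i) For $n=1$ all three norms are Euclidean. The tour number therefore also determines the rate of ordinary decentralized nonconvex optimization on every schedule, up to logarithmic factors. We do not claim that the exponent $3$ is sharp.

(ii) The hard objectives depend on the schedule. If the schedule is drawn at random after the objectives are fixed, Theorem 2 applies to each realization, but Theorems 4 and 5 make no claim.

## 5 Consequences for specific networks

For a fixed strongly connected directed graph with distance $d$, define the mean distance

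$$\bar d:=\frac1{N^2}\sum_{i,j}\max\{1,d(i,j)\}.$$

Both corollaries below assume $N\ge2$ and are proved in Appendix E.

**Corollary 1 (fixed graphs).** *On a fixed strongly connected directed graph,*

$$\frac{K}{2\bar d}\le\Lambda\le\frac{2(K+\mathrm{diam})}{\bar d}.$$

*Suppose further that $n\ge N$, that $m$ is sufficiently large, that $\epsilon\le\sqrt{\Delta L}/C$, and that each node draws one stochastic gradient per round. Let $K_\epsilon$ be the least number of rounds in which some method guarantees $\mathbb E\|\nabla f(\widehat X)\|_*\le\epsilon$ for all problems with parameters $\Delta,L,\sigma$. Then*

$$K_\epsilon+\mathrm{diam}=\Theta\left(\mathrm{diam}+\frac{\Delta L}{\epsilon^2}\Big(\bar d+\frac{\sigma^2}{N\epsilon^2}\Big)\right).$$

**Remark 6.** The noise term has linear speedup in $N$. It is smaller than the corresponding term in the bound for *DeMuon* by a factor of order at least $N^3/(1-\lambda)^3$. The mean distance is $\Theta(N)$ on a ring and $\Theta(\log N)$ on a hypercube. On a clique with an attached path of $\sqrt N$ nodes it is $\mathcal O(1)$, although the diameter has order $\sqrt N$.

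**Corollary 2 (bounded degree).** *Suppose that in each round every node receives from at most $p\ge1$ other nodes. Let $R=\lfloor\log_{p+1}(N/2)\rfloor$. Then $\Lambda\le2\lceil K/(R+1)\rceil$.*

**Remark 7.** For $n\ge N$, every bounded-degree schedule thus needs $\Omega(\Delta L\log N/\epsilon^2)$ rounds for small $\epsilon$, even if its graphs are expanders. When $N$ is a power of two, the one-peer exponential schedule (Ying et al., 2021) connects all pairs within any $\log_2N$ consecutive rounds. It has $\Lambda\ge K/\log_2N$, so it is optimal among bounded-degree schedules up to a constant factor.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
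- D. Blatt, A. Hero and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 2007.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cohen, A. Daniely, Y. Drori, T. Koren and M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. arXiv:2106.11879, 2021.
- C. He, S. Ren, J. Mao and E. G. Larsson. DeMuon: A decentralized Muon for matrix optimization over graphs. arXiv:2510.01377, 2025.
- X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv preprint, 2022.
- F. Hübler, T. Pethick and S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- A. Koloskova, S. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.
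- L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM*, 1978.
- L. Liang, X. Huang, R. Xin and K. Yuan. Understanding the influence of digraphs on decentralized optimization. arXiv:2312.04928, 2023.
- Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- H. Tao, D. Yu and L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615, 2026.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
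- T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. *NeurIPS*, 2021.
- B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- B. Ying et al. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.
- K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.
- H. Zhang, B. Kong, J. Geng and Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.
- J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

# Appendix

## A Related works

**Muon and its complexity.** Tao et al. (2026), Zhang & Lin (2026) and Hübler et al. (2026) prove lower bounds in spectral geometry for a single machine. Zhang et al. (2026) show that orthogonalizing local stochastic gradients before averaging can destroy linear speedup. *ClockMuon* avoids this because each node orthogonalizes an average over all $N$ nodes. Our treatment of noise uses the matrix moment bound of He et al. (2025).

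**Decentralized and asynchronous optimization.** Averaging the newest available gradient of each component is the incremental aggregated gradient method of Blatt et al. (2007). Cohen et al. (2021), Mishchenko et al. (2022) and Koloskova et al. (2022) adapt server-based methods to delays and avoid dependence on the largest delay. Our clock is a variant of the logical clock of Lamport (1978), with an average in place of the maximum. Liang et al. (2023) give worst-case bounds for fixed directed graphs. Tyurin (2026) studies bandwidth limits, which our general model does not impose.

**Lower-bound techniques.** Definition 1 is a graph oracle model in the sense of Woodworth et al. (2018). Dividing a chain function among nodes goes back to Arjevani & Shamir (2015) and Scaman et al. (2017). The form of our link function and the use of random orthonormal directions come from Carmon et al. (2020). We replace their single chain by overlapping chains of many lengths, placed according to the schedule.

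## B Proof overview

For the upper bound, every error caused by stale information at node $j$ is bounded in terms of the lag of its clock behind the average clock. A single lag may be large. Lemma 2 shows that the lags, weighted by the steps taken, have a nonpositive sum.

For the lower bound, we divide time into $\mathcal O(\Lambda)$ *ticks* and give each tick a hidden coordinate. Suppose that a node cannot complete a round trip with a majority of the network during about $b$ ticks. We attach to it a short chain, called a *bridge*, that contributes about $b/N$ to the gradient and cannot be crossed during that period. The ticks are spaced so that these contributions sum to a constant at every tick. Bridges of different nodes lie in different columns, so their contributions add in the nuclear norm.

We begin with two facts about the clocks.

**Lemma 1.** *Each $c_j^{(t)}$ is nondecreasing in $t$, and $\bar c^{(K)}=\Lambda$.*

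*Proof.* Let $w_1,w_2,\ldots$ be independent uniform nodes. Let $\pi_l(j,t)$ be the probability that $(w_1,\ldots,w_{l-1},j)$ is feasible with last round $t$, and put $\pi_l(j,0)=0$. Because of the self-loops, $\pi_l(j,t)$ is nondecreasing in $t$. For $t\ge1$ we have $\pi_1(j,t)=1$, and conditioning on the next-to-last letter gives

$$\pi_{l+1}(j,t)=\frac1N\sum_i\pi_l(i,s_{ij}(t)).$$

Hence $\sum_l\pi_l(j,t)$ obeys the clock recursion in (4), so it equals $c_j^{(t)}$. Prefixes of feasible words are feasible, and therefore $\Lambda=\sum_l\frac1N\sum_j\pi_l(j,K)=\bar c^{(K)}$. ∎

**Lemma 2.** *The clocks satisfy*

$$\sum_{t=1}^K\frac1N\sum_j\delta_j^{(t)}\big(\bar c^{(t-1)}-c_j^{(t)}\big)\le-\sum_{t=1}^K(\bar\delta^{(t)})^2.$$

*Proof.* Telescoping squares gives

$$2\sum_t\bar\delta^{(t)}\bar c^{(t-1)}=\Lambda^2-\sum_t(\bar\delta^{(t)})^2,\qquad 2\sum_t\delta_j^{(t)}c_j^{(t)}=(c_j^{(K)})^2+\sum_t(\delta_j^{(t)})^2.$$

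By Jensen's inequality, the average over $j$ of the second expression is at least $\Lambda^2+\sum_t(\bar\delta^{(t)})^2$. Subtracting proves the claim. ∎

## C Proof of the main results in Section 3

### C.1 Proof of Theorem 1

**Lemma 3.** *For every node $i$ and all $s,t\in\{0,\ldots,K\}$ with $t\ge s-1$,*

$$\|\bar Y^{(t)}-X_i^{(s)}\|\le\eta\big(\bar c^{(t)}-c_i^{(s)}+1\big).$$

*Proof.* By (5) and Lemma 1, $\|Y_l^{(t)}-Y_l^{(\tau)}\|\le\eta(c_l^{(t)}-c_l^{(\tau)})$ whenever $\tau\le t$. If $s\ge1$, take $\tau=s_{li}(s)\le s-1$, average over $l$, and use (4). If $s=0$, take $\tau=0$ to get the smaller bound $\eta\bar c^{(t)}$. ∎

*Proof of Theorem 1.* Lemma 3 gives

$$\frac1N\sum_j\|X_j^{(t)}-\bar Y^{(t-1)}\|\le\eta\big(\bar c^{(t-1)}-\bar c^{(t)}+1\big)\le\eta.$$

By convexity, $\|\bar X^{(t)}-\bar Y^{(t-1)}\|\le\eta$ as well. The triangle inequality finishes the proof. ∎

### C.2 Proof of Theorem 2

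Write $g_t=\nabla f(\bar Y^{(t-1)})$. We first bound the error of the averaged gradient.

**Lemma 4.** *For all $j$ and all $t\ge1$,*

$$\mathbb E\|g_t-U_j^{(t)}\|_*\le L\eta\big(\bar c^{(t-1)}-c_j^{(t)}+2\big)+\frac{\sigma}{\sqrt{NB}}.$$

*Proof.* Put $s_i=s_{ij}(t)$. Assumption 1(b), Lemma 3 and (4) give

$$\Big\|g_t-\frac1N\sum_i\nabla f_i(X_i^{(s_i)})\Big\|_*\le\frac{L\eta}N\sum_i\big(\bar c^{(t-1)}-c_i^{(s_i)}+1\big)=L\eta\big(\bar c^{(t-1)}-c_j^{(t)}+2\big).$$

Let $A$ be the sum of the errors of the $NB$ stochastic gradients in $U_j^{(t)}$. The rounds $s_i$ are deterministic, so these errors are martingale differences when listed in order of time. Hence $\mathbb E[A^TA]\preceq NB\,V^TV$.

The map $Z\mapsto\operatorname{tr}Z^{1/2}$ is concave and monotone on positive semidefinite matrices. It follows that $\mathbb E\|A\|_*\le\sqrt{NB}\,\sigma$, as in Lemma 3 of He et al. (2025). Dividing by $NB$ gives the last term. ∎

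*Proof of Theorem 2.* For all matrices $g$ and $U$,

$$\langle g,\mathrm{msgn}(U)\rangle\ge\|U\|_*-\|g-U\|_*\ge\|g\|_*-2\|g-U\|_*.$$

Also $\|\bar Y^{(t)}-\bar Y^{(t-1)}\|\le\eta\bar\delta^{(t)}$. Thus (3) and (5) yield

$$f(\bar Y^{(t)})\le f(\bar Y^{(t-1)})-\eta\bar\delta^{(t)}\|g_t\|_*+\frac{2\eta}N\sum_j\delta_j^{(t)}\|g_t-U_j^{(t)}\|_*+\frac{L\eta^2}2(\bar\delta^{(t)})^2.$$

Sum over $t$, take expectations, and apply Lemmas 4 and 2. The negative term from Lemma 2 absorbs the last term above. Since $\sum_t\bar\delta^{(t)}=\Lambda$, we obtain

$$\eta\sum_t\bar\delta^{(t)}\,\mathbb E\|g_t\|_*\le\Delta+4L\eta^2\Lambda+\frac{2\eta\Lambda\sigma}{\sqrt{NB}}.\tag{7}$$

Lemmas 3 and 2 also give

$$\sum_t\frac1N\sum_j\delta_j^{(t)}\|\nabla f(X_j^{(t)})-g_t\|_*\le L\eta\Lambda.\tag{8}$$

The output index $(j,t)$ has probability $\delta_j^{(t)}/(N\Lambda)$. Dividing (7) by $\eta\Lambda$, dividing (8) by $\Lambda$, and adding proves (6). ∎

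### C.3 Proof of Theorem 3

In part (i), each of the three terms in (6) is at most $\epsilon/3$. In part (ii), the first two terms both equal $\sqrt{5\Delta L/\Lambda}$ and the third vanishes. ∎

## D Proof of the main results in Section 4

By translation we may assume $X^{(0)}=0$. A *majority* is a set of more than $N/2$ nodes. For $S\subseteq[N]$, we write $(v,s)\preceq(S,t)$ if $(v,s)\preceq(i,t)$ for some $i\in S$. We define $(S,s)\preceq(v,t)$ in the same way.

### D.1 Relays, ticks and bridges

Let $1\le s\le t\le K$. A nonempty set $S$ *relays from $s$ to $t$* if, for some $s'\in[s,t]$, both

$$\{v:(v,s)\preceq(S,s')\}\qquad\text{and}\qquad\{v:(S,s')\preceq(v,t)\}$$

are majorities. Because of the self-loops, this property is preserved when $s$ decreases or $t$ increases. For $0\le t\le K$, define

$$r_S(t):=\max\{s-1: S\text{ relays from }s\text{ to }t\},$$

with $r_S(t)=-1$ if there is no such $s$. Then $r_S$ is nondecreasing, $r_S(t)\le t-1$, and $r_{[N]}(t)=t-1$. We abbreviate $r_{\{i\}}$ to $r_i$ and define

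$$h(-1)=0,\qquad h(t)=1+\frac1N\sum_ih(r_i(t))\quad(0\le t\le K).\tag{9}$$

**Lemma 5.** *We have $h(0)=1$, $0\le h(t)-h(t-1)\le1$, and $h(K)\le2\Lambda$.*

*Proof.* The value $h(0)=1$ follows from $r_i(0)=-1$. Monotonicity of $h$ follows by induction from that of the $r_i$. Then $r_i(t)\le t-1$ gives $h(t)\le1+h(t-1)$.

Draw independent uniform nodes $w_1,w_2,\ldots$. Set $\tau_0=K$ and $\tau_l=r_{w_l}(\tau_{l-1})$, with $-1$ absorbing. By (9), $h(K)=\sum_{l\ge0}\mathbb P(\tau_l\ge0)$.

Suppose $\tau_l\ge0$. For each $1\le a\le l$, the node $w_a$ relays from $\tau_a+1$ to $\tau_{a-1}$, through some intermediate round $s'_a$. Any two majorities intersect, so for $a<l$ there is a node $v$ with

$$(w_{a+1},s'_{a+1})\preceq(v,\tau_a)\prec(v,\tau_a+1)\preceq(w_a,s'_a).$$

Hence the uniformly random word $(w_l,\ldots,w_1)$ is feasible. Summing over $l$ gives $h(K)\le1+\Lambda\le2\Lambda$. ∎

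A *time scale* is a function $u:\{-1,\ldots,K\}\to\mathbb R$ with $u(-1)=0$, $u(0)=9$ and $0\le u(t)-u(t-1)\le9$. Its *ticks* are the integers $1,\ldots,k^*$, where $k^*=\lfloor u(K)\rfloor+1$. Ticks $k\le9$ are *fixed*, and the others are *free*. For a free tick $k$, put

$$t_k:=\max\{t\le K:u(t)<k\}\ge0.$$

Then $t_k$ is nondecreasing in $k$, $t_{k^*}=K$, and

$$u(t_k)<k\le u(t_k)+9.\tag{10}$$

A *bridge* $\beta=(S,b,Q,P)$ consists of a nonempty set $S$ of nodes, an integer $b\ge1$, a set $Q$ of exactly $b$ ticks, and a nonempty set $P$ of at most $b$ free ticks, such that

$$u\big(r_S(t_{\max P})\big)<\min Q,\qquad\max Q<\min P.\tag{11}$$

Its *mass* is $\mu=|S|/N$.

### D.2 The hard instance

**Lemma 6.** *Fix a time scale and a finite family of bridges. Assign a matrix column to each bridge in one of two ways:*

*(I) $n\ge N$, every $S$ is a singleton $\{i\}$, and that bridge receives column $i$;*

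*(II) every bridge receives column $1$.*

*Suppose that the following conditions hold for some $D\ge1$.*

- *Cover: for every free tick $k$, there are bridges in distinct columns, each with $k\in P_\beta$, for which $\sum\mu_\beta b_\beta\ge1$.*
- *Load: for every tick $k$, we have $\sum_{\beta:\,k\in Q_\beta\cup P_\beta}\mu_\beta b_\beta\le D$.*

*Let $W=\sum_\beta\mu_\beta b_\beta^2$. Then, for all sufficiently large $m$, every $q$-query method has*

$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac1C\sqrt{\frac{\Delta L}{DW}}$$

*on some instance satisfying Assumption 1 with $\sigma=0$.*

*Proof.* **Step 1: variables and arcs.** For a bridge $(S,b,Q,P)$, put $t=t_{\max P}$ and $s=r_S(t)+2$. Then $1\le s\le t+1$, and $S$ does not relay from $s$ to $t$. Let $s'$ be the last round in $[s,t]$ for which $\{v:(S,s')\preceq(v,t)\}$ is a majority. If there is none, let $s'=s-1$. Define

$$A=\{v:(v,s)\not\preceq(S,s')\},\qquad A'=\{v:(S,s'+1)\not\preceq(v,t)\}.$$

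We have $|A|\ge N/2$ because $S$ does not relay from $s$ to $t$. We have $|A'|\ge N/2$ by the choice of $s'$.

The *variables* are the free ticks and three further variables $y_0,y_1,y_2$ for each bridge. Each bridge contributes the following arcs, and each arc has a weight and a set of holders.

| Arc | Weight | Holders |
|---|---|---|
| $k\to y_0$, for $k\in Q$ | $\mu b$ | $[N]$ |
| $y_0\to y_1$ | $\mu b^2$ | $A$ |
| $y_1\to y_2$ | $\mu b^2$ | $S$ |
| $y_2\to k$, for $k\in P$ | $\mu b$ | $A'$ |

To each variable $p$ we attach a set $\mathcal R_p$ of events $(v,\tau)$. These will be the events at which an oracle answer may reveal $p$:

$$\mathcal R_k=\{\tau>t_k\},\qquad\mathcal R_{y_0}=\{\tau\ge s-1\},$$

$$\mathcal R_{y_1}=\{(A,s)\preceq(v,\tau)\},\qquad\mathcal R_{y_2}=\{(S,s'+1)\preceq(v,\tau)\}.$$

Each set is closed upward under $\prec$, and $\mathcal R_{k^*}$ is empty. Call $p$ *visible* at an event if some event in $\mathcal R_p$ strictly precedes it. We claim the following.

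> $(\star)$ Suppose that $v$ holds the arc $p\to p'$, and that $p$ is a fixed tick or is visible at $(v,\tau)$. Then $(v,\tau)\in\mathcal R_{p'}$.

We check the four kinds of arcs.

- *Arc $k\to y_0$.* If $s=1$, then $\mathcal R_{y_0}$ contains every event. Otherwise (11) gives $k>u(s-2)\ge9$, so $k$ is free and $t_k\ge s-2$. Visibility then implies $\tau\ge s$.
- *Arc $y_0\to y_1$.* Visibility implies $\tau\ge s$. Since $v\in A$, we get $(A,s)\preceq(v,\tau)$.
- *Arc $y_1\to y_2$.* Here $v\in S$ and $(A,s)\preceq(v,\tau)$. The definition of $A$ forces $\tau>s'$, so $(S,s'+1)\preceq(v,\tau)$.
- *Arc $y_2\to k$.* Here $v\in A'$ and $(S,s'+1)\preceq(v,\tau)$. The definition of $A'$ forces $\tau>t\ge t_k$.

**Step 2: the functions.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi(y)=\pi+2\arctan y$, and set

$$g(x,y)=\Psi(-x)\Phi(-y)-\Psi(x)\Phi(y).$$

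The function $g$ and its first two derivatives are bounded by absolute constants. Both partial derivatives are nonpositive everywhere. Moreover,

$$g(x,y)=0\ \text{ if }|x|\le\tfrac12,\qquad\partial_yg(x,y)\le-1\ \text{ if }|x|\ge1\text{ and }|y|\le1.\tag{12}$$

Choose orthonormal vectors $\omega_p\in\mathbb R^m$, one for each variable. A free tick has column $1$ and amplitude $b_p=1$. A variable of bridge $\beta$ has the column of $\beta$ and amplitude $b_p=b_\beta$. Let $E_p$ be the matrix with $\omega_p$ in the column of $p$ and zeros elsewhere.

Put $x_p(X)=\langle E_p,X\rangle/b_p$, and put $x_k\equiv1$ for fixed ticks. Define

$$F_v(X)=\sum_{\text{arcs }p\to p'\text{ held by }v}\frac{N\cdot\text{weight}}{|\text{holders}|}\ g\big(x_p(X),x_{p'}(X)\big).$$

Then $F=\frac1N\sum_vF_v$ is the weighted sum over all arcs. The weights sum to at most $4W$, so $|F|\le CW$.

For a direction $H$, write $h_p=\langle E_p,H\rangle$ and

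$$\mathcal Q_v(H)=2D\sum_{k\text{ free}}h_k^2+\sum_\beta\big(3\mu_\beta+\mathbf 1[v\in S_\beta]\big)\sum_{l=0}^2h_{y_l(\beta)}^2.$$

For each variable $p$, add the coefficients in $F_v$ of the arcs incident to $p$, and divide by $b_p^2$. By $|A|,|A'|\ge N/2$ and the load condition, the result is at most the coefficient of $h_p^2$ in $\mathcal Q_v$. The Cauchy–Schwarz inequality therefore gives

$$|\nabla^2F_v(X)[H,H']|\le C\sqrt{\mathcal Q_v(H)\mathcal Q_v(H')}.$$

By Bessel's inequality, the $h_p^2$ belonging to one column sum to at most $\|H\|^2$. In case (I), the terms $3\mu_\beta=3/N$ occupy at most $N$ columns, and the indicator terms all lie in column $v$. In case (II) there is only one column. In both cases,

$$\mathcal Q_v(H)\le(2D+4)\|H\|^2.$$

Thus $F_v$ satisfies Assumption 1(b) with constant $CD$.

**Step 3: the gradient is large.** Suppose $|x_{k^*}(X)|<1$. Let $k$ be the first tick with $|x_k(X)|<1$; it is free. Take the bridges that the cover condition provides for $k$. For each of them, let $p_\beta$ be the first of $y_0,y_1,y_2,k$ with $|x_{p_\beta}(X)|<1$.

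Let $Z$ be the sum of $E_p$ over the distinct variables selected. Its columns are mutually orthogonal, and each is a sum of at most two of the $\omega_p$. Hence $\|Z\|\le\sqrt2$.

Every arc contributes a nonpositive amount to $\langle\nabla F(X),Z\rangle$. The arcs of $\beta$ that enter $p_\beta$ have tails of absolute value at least one, by the choices of $k$ and $p_\beta$. Their total weight, divided by the amplitude of $p_\beta$, equals $\mu_\beta b_\beta$ in each of the four cases. By (12) and the cover condition,

$$\langle\nabla F(X),Z\rangle\le-1.\tag{13}$$

The selected variables have $|x_p(X)|<1$, so also $|\langle X,Z\rangle|\le\sum_pb_p$.

**Step 4: distant points.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth function $\psi$ with $\psi=0$ on $[0,1]$, $0\le\psi'\le1$, and $\psi'=1$ on $[2,\infty)$. Let $\Gamma=2+\sup\|\nabla F\|_F$, and define

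$$f_v(X)=\chi(\|X\|_F/\rho)\,F_v(X)+\Gamma\rho\,\psi(\|X\|_F/\rho).$$

The quantities $\Gamma$, $\sup|F_v|$ and $\sup\|\nabla F_v\|_F$ are finite and do not depend on $m$ or the $\omega_p$. Also $\|H\|_F^2\le n\|H\|^2$. We can therefore choose $\rho$ large, independently of $m$ and the $\omega_p$, so that the following hold.

- The additional Hessian terms, which are $\mathcal O(1/\rho)$, increase the smoothness constant by at most one.
- If $\|X\|_F\ge2\rho$, then $\|\nabla f(X)\|_*\ge\|\nabla f(X)\|_F\ge2-\mathcal O(1/\rho)\ge1$.
- If $\|X\|_F\le2\rho$ and $|x_{k^*}(X)|<1$, then (13) gives $\langle\nabla f(X),Z\rangle\le-1+\Gamma\sum_pb_p/\rho\le-\frac34$.

So each $f_v$ is $L_0$-smooth with $L_0=CD$, and $f(0)-\inf f\le\Delta_0=CW$. Furthermore,

$$\|\nabla f(X)\|_*\ge\tfrac12\quad\text{whenever }\|X\|_F\ge2\rho\text{ or }|x_{k^*}(X)|<1.\tag{14}$$

**Step 5: the last tick stays hidden.** Draw the orthonormal family $(\omega_p)$ uniformly at random. At an event $(v,\tau)$, let the *truncated oracle* answer for the function obtained from $f_v$ by deleting every arc whose tail is a variable that is not visible there. By $(\star)$ and upward closure, this function involves $\omega_p$ only if $(v,\tau)\in\mathcal R_p$.

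Run the method against the truncated oracle. By induction on the round, the queries at an event are functions of the seed and of the $\omega_p$ visible there. The output is a function of the seed and of the $\omega_p$ with $p\ne k^*$.

Let $m_1$ be the number of variables. Consider a query $X$ and a variable $p$ that is not visible at its event. Given the seed and the visible vectors, $\omega_p$ is uniform on the unit sphere of a subspace of dimension at least $m-m_1$. Chebyshev's inequality gives

$$\mathbb P\big(\|X\|_F\le3\rho\ \text{ and }\ |x_p(X)|\ge\tfrac12\big)\le\frac{36\rho^2}{m-m_1}.$$

The same bound holds for the output and $p=k^*$. There are at most $N(K+1)qm_1+1$ such pairs. For large $m$, with probability at least $\frac12$ none of these exceptional events occurs.

In that case, the cutoff $\chi$ and (12) show that every deleted term vanishes in a neighborhood of the query at which it was deleted. By induction on the round, the true and truncated runs coincide. Then (14) gives $\|\nabla f(\widehat X)\|_*\ge\frac12$. Hence some fixed choice of $(\omega_p)$ has $\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac14$.

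Finally, replace $f_v(X)$ by $(L\alpha^2/L_0)f_v(X/\alpha)$, where $\alpha^2=\Delta L_0/(L\Delta_0)$, and apply the argument to the correspondingly rescaled method. The new instance satisfies Assumption 1. Its expected error is at least $L\alpha/(4L_0)=\frac14\sqrt{\Delta L/(L_0\Delta_0)}$. ∎

There are finitely many schedules for given $N$ and $K$. In the two applications below, the threshold on $m$ can therefore be taken to depend only on $N,K,n,q$.

### D.3 Proof of Theorem 4

Take $u=9h$. By Lemma 5, this is a time scale with $k^*\le19\Lambda$. For a free tick $k$, define the *age* of node $i$ by

$$a_i(k)=k-u(r_i(t_k))\in(0,k].$$

By (9), its average over $i$ is $k-u(t_k)+9$. Thus (10) gives

$$9\le\frac1N\sum_ia_i(k)\le18.\tag{15}$$

For each node $i$, each $b\in\{1,2,4,\ldots\}$ and each integer $l\ge2$, let

$$Q=\{(l-1)b+1,\ldots,lb\},\qquad P=\{k\text{ free}:\ lb<k\le(l+1)b,\ a_i(k)\ge3b\}.$$

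Whenever $P$ is nonempty, include $(\{i\},b,Q,P)$ in column $i$. For $k=\max P$ we have

$$u(r_i(t_k))=k-a_i(k)\le(l-2)b,\tag{16}$$

so (11) holds and this is a bridge.

*Cover.* Fix a free tick $k$. For each $i$ with $a_i(k)\ge3$, let $b_i$ be the largest power of two that is at most $a_i(k)/3$. Since $k\ge3b_i$, the index $l=\lceil k/b_i\rceil-1$ is at least $2$. The bridge with parameters $(i,b_i,l)$ has $k\in P$. These bridges lie in distinct columns, and $b_i>a_i(k)/6$. By (15),

$$\frac1N\sum_{i:\,a_i(k)\ge3}b_i\ge\frac{9-3}{6}=1.$$

*Load.* For given $i$ and $b$, a tick $k'$ belongs to $Q\cup P$ for at most two bridges. We show that $b\le a_i(k')$ for these bridges when $k'$ is free. This is clear if $k'\in P$. If $k'\in Q$, then monotonicity and (16) give

$$a_i(k')\ge k'-(l-2)b>b.$$

Summing over the powers of two $b\le a_i(k')$, the load at $k'$ is at most $\frac1N\sum_i4a_i(k')\le72$.

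A fixed tick can belong only to sets $Q$. Since $\min Q>b$, these have $b\le8$, so its load is at most $15$. Hence we may take $D=72$.

Since $|Q_\beta|=b_\beta$, we have

$$W=\sum_\beta\sum_{k\in Q_\beta}\mu_\beta b_\beta\le72k^*\le C\Lambda.$$

Lemma 6 in case (I) proves the theorem. ∎

### D.4 Proof of Theorem 5

With a single column, we attach bridges to sets of nodes. Define

$$u(-1)=0,\qquad u(t)=\min_{\emptyset\ne S\subseteq[N]}\Big\{\frac{9N}{|S|}+u(r_S(t))\Big\}.\tag{17}$$

By induction $u$ is nondecreasing, and $u(0)=9$. The choice $S=[N]$ gives $u(t)\le9+u(t-1)$. So $u$ is a time scale. We compare it with $h$ by a standard expander-pruning argument, run backward in time.

**Lemma 7.** *The time scale (17) satisfies $u(K)\le C\Lambda\log^2(2N)$.*

*Proof.* Fix $t\ge0$ and put $\gamma_i=u(t)-u(r_i(t))$. It suffices to prove

$$\frac1N\sum_i\gamma_i\le C\log^2(2N).\tag{18}$$

Indeed, induction using (9) then gives $u\le C\log^2(2N)\,h$, and Lemma 5 applies.

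Let $1\le\nu\le N/10$ be an integer, and let $J=\lceil\log_2\nu\rceil+1$. We claim that

$$\text{fewer than }2\nu\text{ nodes have }\gamma_i>18JN/\nu.\tag{19}$$

Set $\tau_0=t$ and $\tau_{l+1}=\min_{|S|\ge\nu}r_S(\tau_l)$, stopping if $-1$ is reached. By (17), each step decreases $u$ by at most $9N/\nu$. If $-1$ is reached within $2J$ steps, then $u(t)\le18JN/\nu$ and (19) is immediate.

Otherwise we obtain $2J$ consecutive windows $[\tau_{l+1}+1,\tau_l]$. Every set of at least $\nu$ nodes relays across each window. In particular, such a set at the first round of a window reaches a majority at its last round. Likewise, such a set at the last round is reached by a majority from the first round.

Number the latest $J$ windows $1,\ldots,J$ in order of time. Let $\mathcal N_l(Z)$ be the set reached from $Z$ across window $l$. Put $Z_J=\emptyset$. For $l=J-1,\ldots,1$, let $Z_l$ be a largest set $Z$ satisfying

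$$|Z|\le2\nu,\qquad|\mathcal N_l(Z)\setminus Z_{l+1}|\le2|Z|.$$

By backward induction, $|Z_l|<\nu$. For otherwise we would have

$$|\mathcal N_l(Z_l)\setminus Z_{l+1}|>N/2-\nu\ge4\nu\ge2|Z_l|.$$

Now let $l<J$, and let $Y$ be nonempty, disjoint from $Z_l$, and of size less than $\nu$. By maximality, $Y\cup Z_l$ violates the second inequality in the definition of $Z_l$. Hence

$$|\mathcal N_l(Y)\setminus Z_{l+1}|>2|Y|.$$

For $i\notin Z_1$, consider $Y_1=\{i\}$ and $Y_{l+1}=\mathcal N_l(Y_l)\setminus Z_{l+1}$. These sets at least double until one of them has $\nu$ or more nodes. This happens at some $l\le J$, and that set reaches a majority across window $l$. Thus all but fewer than $\nu$ nodes reach a majority at round $t$ when starting from round $\tau_J+1$.

Apply the same argument to the earlier $J$ windows, with time and edges reversed. All but fewer than $\nu$ nodes are reached at round $\tau_J$ by a majority from round $\tau_{2J}+1$. A node $i$ with both properties has $r_i(t)\ge\tau_{2J}$, and so $\gamma_i\le18JN/\nu$. This proves (19).

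Sort the values as $\gamma_{(1)}\ge\cdots\ge\gamma_{(N)}$. If $p\ge2$ and $N\ge10$, apply (19) with

$$\nu=\min\{\lfloor p/2\rfloor,\lfloor N/10\rfloor\}\ge p/20.$$

This gives $\gamma_{(p)}\le CN\log(2N)/p$. If $p=1$ or $N<10$, the same bound follows from $\gamma_i\le9N$, a consequence of (17). Summing over $p$ proves (18). ∎

*Proof of Theorem 5.* Start with $k=k^*$. Let $S$ attain the minimum in (17) at $t_k$, and let $b=\lceil N/|S|\rceil$. Then $b\le N$ and $1\le\mu b\le2$. Let $P$ consist of the free ticks in $(k-b,k]$, and let $Q$ consist of the integers in $(k-2b,k-b]$. Since

$$k>u(t_k)=\frac{9N}{|S|}+u(r_S(t_k))>2b+u(r_S(t_k)),$$

these form a bridge. Replace $k$ by $k-b$ and repeat while $k$ is free. Assign every bridge to column $1$.

The intervals $(k-b,k]$ are disjoint and contain all free ticks. Hence the cover condition holds, and

$$W\le2k^*\le C\Lambda\log^2(2N).$$

A tick $k'$ lies in at most one set $P$. List the bridges with $k'\in Q$ in increasing order of $k$. For each of them $b>(k-b)-k'$, and the right side is at least the sum of the earlier values of $b$ in the list. The $l$th entry therefore has $b\ge2^{l-1}$, so the list has at most $1+\log_2N$ entries. We may thus take $D=2(2+\log_2N)$. Lemma 6 in case (II) completes the proof. ∎

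## E Proof of the main results in Section 5

### E.1 Proof of Corollary 1

*The tour number.* Let $d_a=\max\{1,d(w_a,w_{a+1})\}$ for independent uniform nodes $w_a$. The first $l$ letters are feasible exactly when $\sum_{a<l}d_a<K$. By Markov's inequality,

$$\Lambda\ge\sum_{l\ge1}\Big(1-\frac{(l-1)\bar d}K\Big)_+\ge\frac K{2\bar d}.$$

The variables $d_1,d_3,d_5,\ldots$ are independent and identically distributed. Let $\nu$ be the number of them needed for their sum to reach $K$. The longest feasible prefix has length at most $2\nu$, and Wald's identity gives $\bar d\,\mathbb E\nu\le K+\mathrm{diam}$. This proves the upper bound on $\Lambda$.

*Upper bound on $K_\epsilon$.* Let $B=\max\{1,\lceil36\sigma^2/(N\epsilon^2)\rceil\}$. Implement each iteration of Algorithm 1 by $B$ rounds of sampling followed by $B$ rounds of forwarding. The effective graph joins nodes at distance at most $B$, so its mean distance is at most $1+\bar d/B$.

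By Theorem 3(i) and the lower bound on $\Lambda$, it suffices to run $\lceil90(1+\bar d/B)\Delta L/\epsilon^2\rceil$ iterations. Start-up and output take $\mathcal O(B+\mathrm{diam})$ further rounds. The total is $\mathcal O(\mathrm{diam}+(B+\bar d)\Delta L/\epsilon^2)$, as claimed.

*Lower bound on $K_\epsilon$.* Theorem 4 and the upper bound on $\Lambda$ give

$$K_\epsilon+\mathrm{diam}\ge\frac{\bar d\,\Delta L}{C\epsilon^2}.$$

For the noise term we use the following theorem of Arjevani et al. (2023). Consider Euclidean $L$-smooth functions $\varphi$ with initial gap at most $\Delta$, accessed through unbiased stochastic gradients of variance at most $\sigma^2$. If $\epsilon\le\sqrt{\Delta L}/C$ and the dimension is sufficiently large, every randomized algorithm needs at least $\Delta L\sigma^2/(C\epsilon^4)$ queries in the worst case to achieve $\mathbb E\|\nabla\varphi\|\le\epsilon$.

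Let $e_1$ be the first standard basis vector of $\mathbb R^n$, and give every node the objective $f_i(X)=\varphi(Xe_1)$. Assumption 1 holds with $V=\sigma e_1e_1^T$. A single machine can simulate the network with $N(K_\epsilon+1)$ queries, so

$$K_\epsilon+1\ge\frac{\Delta L\sigma^2}{CN\epsilon^4}.$$

Combining the two lower bounds finishes the proof. ∎

### E.2 Proof of Corollary 2

Let $c_{\max}(t)=\max_jc_j^{(t)}$, with $c_{\max}(t)=0$ for $t\le0$. At most $(p+1)^R\le N/2$ nodes can reach a given node within $R$ ordinary rounds. For all other nodes $i$, we have $s_{ij}(t)\le\max\{0,t-R-1\}$. By (4) and the monotonicity of the clocks,

$$c_{\max}(t)\le1+\tfrac12c_{\max}(t)+\tfrac12c_{\max}(t-R-1).$$

Hence $c_{\max}(t)\le2+c_{\max}(t-R-1)$. Iterating and applying Lemma 1 gives $\Lambda\le c_{\max}(K)\le2\lceil K/(R+1)\rceil$. ∎
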